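# Spectral Compression via One Interlacing Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of the CoRD paper bounds the error of reconstructing a mean from greedily selected columns, using products and tail averages of Gram eigenvalues. Its proof combines a variational trace bound with a determinant bound for a specially constructed auxiliary matrix. We prove the full theorem without the variational argument and without the auxiliary matrix. A dimension count shows that the eigenvalues of the residual Gram matrix dominate the tail of the original spectrum. Adding these inequalities gives the tail averages, and multiplying them gives the eigenvalue product. The proof is self-contained, keeps every constant, and also bounds the operator norm of the whole residual.

## 1 Introduction

Correction Reconstruction Distillation (CoRD; Anonymous, 2026) selects a few token corrections by pivoted Cholesky and projects the mean of all corrections onto their span. Theorem 1 of that paper bounds the projection error by a minimum over two indices. Each candidate has a product of leading eigenvalues in its numerator and a product of tail averages in its denominator.

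The original proof obtains these two parts by separate arguments. The tail averages come from a Ky Fan trace inequality. The leading eigenvalues come from compressing the Gram matrix onto some of the selected coordinates and the indicator of the unselected ones.

We show that *both parts follow from the same lower bound on the residual spectrum*. The pivots and the residual eigenvalues multiply to a fixed determinant. Lower bounds on the other residual eigenvalues therefore force an upper bound on the largest one, which controls the error.

This note makes two contributions:

- **A proof from one spectral inequality.** Apart from the original Gram matrix, it examines only the residual Gram matrices that the algorithm itself defines.
- **A stronger conclusion at no extra cost.** The bound holds for the operator norm of the residual, and the statement about the mean follows in one line.

## 2 Related Work

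**Pivot products and greedy approximation.** Bounding greedy errors through their product is an established technique for reduced bases (DeVore et al., 2013; Li & Siegel, 2023). For pivoted QR, Gilles (2026, Theorem 2.4) gives a short proof that the largest residual column is bounded by a geometric mean of leading singular values. Epperly (2026) and Divan & Gilles (2026) use pivot products to analyze random pivoting. Gilles's bound has neither the tail averages nor the factor $N$ inside the root in Theorem 1, so it does not give that theorem.

**Spectra of residual matrices.** Our interlacing inequality is a case of Weyl's (1912) inequalities; see Smith (1992) for Schur complements. Its proof by dimension counting is standard. Both the inequality and the splitting of a determinant into selected and residual parts are familiar from rank-revealing QR (Gu & Eisenstat, 1996). We claim no novelty for these facts, and prove them below.

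**The spectral compression theorem.** The closest work, and the only earlier proof of the full theorem that we know, is Appendix D.2 of Anonymous (2026). We keep its closing step, which bounds some pivots by tail averages and the others by a normalized error. Its Equation (33) also bounds the mean error by the residual operator norm, although its main proof does not use that bound. Our contribution is the shorter route to the closing step.

## 3 Preliminary Study

How can a lower bound on residual eigenvalues limit the error? Take three columns with Gram matrix $K$ and select the first. The other two have residual Gram matrix $S_1$, where

$$
K=\begin{pmatrix}2&1&1\\1&2&1\\1&1&2\end{pmatrix},
\qquad
S_1=\begin{pmatrix}3/2&1/2\\1/2&3/2\end{pmatrix}.
$$

The pivot is $\delta_0=2$, and $K$ has eigenvalues $(\lambda_1,\lambda_2,\lambda_3)=(4,1,1)$. The eigenvalues $\sigma_1\ge\sigma_2$ of $S_1$ satisfy $\delta_0\sigma_1\sigma_2=\lambda_1\lambda_2\lambda_3$. Knowing only that $\sigma_2\ge\lambda_3$, we can cancel to obtain

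$$
\sigma_1\le\lambda_1\lambda_2/\delta_0=2,
$$

which is its exact value. The general proof performs the same cancellation after any number of pivots.

## 4 Method

### 4.1 Selection and reconstruction

Let $F=[c_1,\dots,c_T]$ be any real matrix, with rank $r_\star$ and column mean $\mu=F\mathbf 1_T/T$. Let $\lambda_1\ge\dots\ge\lambda_T\ge0$ be the eigenvalues of $K=F^\top F$, and put

$$
L_i=\frac{\lambda_{i+1}+\dots+\lambda_T}{T-i}\qquad(0\le i<T).
$$

Vector norms are Euclidean, matrix norms are operator norms, and an empty product is $1$.

Write $P_i$ for the orthogonal projector onto the span of the first $i$ selected columns, with $P_0=0$. The greedy rule next selects a column maximizing $\|(I-P_i)c_t\|$, with ties broken arbitrarily. It stops when this maximum is zero. Least squares with signed weights on $m$ selected columns returns the point of their span nearest to $\mu$, namely $P_m\mu$. Its squared error is $\mathcal E_m=\|\mu-P_m\mu\|^2$.

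### 4.2 Compressibility of the residual

**Theorem 1 (Spectral compression).** *For $0\le m<r_\star$, put $N=T-m$ and*

$$
\mathcal Q_m(K)=\min_{1\le n\le m+1}\ \min_{0\le k<n}
\left(\frac{\lambda_1\cdots\lambda_n}{N\,L_0\cdots L_{k-1}}\right)^{1/(n-k)}.
$$

*In exact arithmetic, greedy selection satisfies*

$$
\mathcal E_m\ \le\ \frac{N}{T^2}\,\|(I-P_m)F\|^2\ \le\ \Big(\frac NT\Big)^2\mathcal Q_m(K),
\tag{1}
$$

*and $r_\star$ selections recover the mean exactly.*

The outer inequality and the recovery statement together are Theorem 1 of Anonymous (2026).

*Proof sketch.* After $i$ selections, the $j$-th eigenvalue of the residual Gram matrix is at least $\lambda_{i+j}$. Taking the trace shows that the next pivot is at least $L_i$. Taking the determinant shows that the earlier pivots, times the largest residual eigenvalue, have product at most $\lambda_1\cdots\lambda_{i+1}$. These facts give (1) because residuals only shrink. Appendix A contains the complete proof. □

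## 5 Comparison of the Proofs

Table 1 compares the two arguments with all supporting lemmas included.

**Table 1: Steps of the two proofs.** Numbers in the middle column refer to Anonymous (2026).

| Step | Original proof | This proof |
|---|---|---|
| Interlacing | Dimension count for a compression of $K$ (Lemma 4) | Dimension count for the residual |
| Tail averages | Separate variational argument with singular vectors and fractional weights (Lemma 3) | Add the interlacing inequalities |
| Eigenvalue product | Construct an auxiliary matrix, estimate its last Gram–Schmidt residual, and factor its determinant (Eqs. 44–46) | Factor $\det K$ and cancel |
| Role of the mean | Enters both the pivot bounds and the auxiliary matrix | One line at the end |
| Degenerate case | Zero error treated separately | Singular $K$ treated by a limit |

Both proofs use one dimension count and one Gram–Schmidt factorization. Ours removes the variational argument, the auxiliary matrix, and the estimate of its last residual, and adds only a routine limit. The saving remains if classical theorems are quoted without proof. The original argument then needs two eigenvalue theorems and its auxiliary construction, while ours needs one eigenvalue theorem.

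## 6 Conclusion

The spectral compression theorem follows from the trace and determinant of the residual Gram matrix, with one interlacing inequality controlling both. The proof also shows that the bound is a property of the whole residual, so it controls every linear combination of the columns.

## AI Use Statement

An AI system developed and wrote this note. The proof has not been formally verified.

## References

Anonymous. CoRD: On-policy distillation via correction reconstruction. Under review for ICLR 2027, 2026.

Ronald DeVore, Guergana Petrova, and Przemysław Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. *Constructive Approximation*, 37:455–466, 2013. arXiv:1204.2290.

Ryan Divan and Marc Aurèle Gilles. Convergence rates of randomly pivoted methods for low-rank approximation, 2026. arXiv:2609.06287.

Ethan N. W. Epperly. A new analysis of the randomly pivoted Cholesky algorithm, 2026. arXiv:2608.20633.

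Marc Aurèle Gilles. Convergence rates for pivoted QR and LU, 2026. arXiv:2607.26863.

Ming Gu and Stanley C. Eisenstat. Efficient algorithms for computing a strong rank-revealing QR factorization. *SIAM Journal on Scientific Computing*, 17(4):848–869, 1996.

Yuwen Li and Jonathan Siegel. Entropy-based convergence rates of greedy algorithms, 2023. arXiv:2304.13332.

Ronald L. Smith. Some interlacing properties of the Schur complement of a Hermitian matrix. *Linear Algebra and its Applications*, 177:137–144, 1992.

Hermann Weyl. Das asymptotische Verteilungsgesetz der Eigenwerte linearer partieller Differentialgleichungen. *Mathematische Annalen*, 71:441–479, 1912.

## A Proofs

### A.1 Setup and conventions

Number the columns so that the selected ones come first, in order of selection. This changes neither $\mu$ nor the spectrum, and $P_i$ now projects onto $\operatorname{span}(c_1,\dots,c_i)$. Write

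$$
(I-P_i)F=[\,0,\ R_i\,],\qquad S_i=R_i^\top R_i,\qquad \delta_i=\|(I-P_i)c_{i+1}\|^2,
$$

where $R_i$ has $T-i$ columns. Then $S_i$ is positive semidefinite and $\|S_i\|=\|(I-P_i)F\|^2$. The greedy rule says that $\delta_i$ is the largest diagonal entry of $S_i$.

### A.2 The residual spectrum

The following lemma holds for any column order, greedy or not.

**Lemma 2 (Residual interlacing).** *Let $0\le i<T$ and let $c_1,\dots,c_i$ be linearly independent. The eigenvalues $\sigma_1\ge\dots\ge\sigma_{T-i}$ of $S_i$ satisfy $\sigma_j\ge\lambda_{i+j}$. Consequently,*

$$
\operatorname{tr}S_i\ge(T-i)L_i,
\qquad
\delta_0\cdots\delta_{i-1}\,\|S_i\|\le\lambda_1\cdots\lambda_{i+1}.
\tag{2}
$$

*Proof.* For $x\in\mathbb R^T$, let $x'$ denote its last $T-i$ coordinates. Require that $P_iFx=0$ and that $x'$ be orthogonal to the top $j-1$ eigenvectors of $S_i$. These are $i+j-1$ homogeneous linear conditions, so some unit vector $x$ in the span of the top $i+j$ eigenvectors of $K$ meets them. For this vector $Fx=R_ix'$, and hence

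$$
\lambda_{i+j}\le\|Fx\|^2=\|R_ix'\|^2\le\sigma_j\|x'\|^2\le\sigma_j .
$$

Adding over $j$ gives the first inequality in (2).

For the second, replace $c_t$ by $(I-P_{t-1})c_t$ when $t\le i$, and by $(I-P_i)c_t$ when $t>i$. Each column changes by a combination of earlier ones, so the Gram determinant is unchanged. The new Gram matrix is block diagonal, with blocks $\delta_0,\dots,\delta_{i-1},S_i$. Thus

$$
\lambda_1\cdots\lambda_T
=\delta_0\cdots\delta_{i-1}\,\sigma_1\,\sigma_2\cdots\sigma_{T-i}
\ \ge\ \delta_0\cdots\delta_{i-1}\,\|S_i\|\,\lambda_{i+2}\cdots\lambda_T .
$$

If $\lambda_T>0$, cancel $\lambda_{i+2}\cdots\lambda_T$. Otherwise, apply the case just proved to $\binom{F}{\varepsilon I}$, whose Gram eigenvalues are $\lambda_j+\varepsilon^2$, and let $\varepsilon\to0$. The first $i$ columns remain independent at $\varepsilon=0$, so $P_0,\dots,P_i$ are continuous there, and so are $\delta_0,\dots,\delta_{i-1}$ and $S_i$. □

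### A.3 Proof of the spectral compression theorem

*Proof of Theorem 1.* While fewer than $r_\star$ columns have been selected, some residual is nonzero, so the next selection is independent of the earlier ones. After $r_\star$ selections they span the column space, which contains $\mu$. This proves exact recovery.

Fix $m<r_\star$, put $s=\|S_m\|/N$, and let $i\le m$. The spans are nested, so $\|(I-P_i)Fx\|\ge\|(I-P_m)Fx\|$ for every $x$. Maximizing over unit vectors, and separately over coordinate vectors, gives

$$
\|S_i\|\ge\|S_m\|=Ns,\qquad \delta_i\ge\delta_m .
$$

A largest diagonal entry is at least the average one, so (2) and $\operatorname{tr}S_m\ge\|S_m\|$ give

$$
\delta_i\ge\frac{\operatorname{tr}S_i}{T-i}\ge L_i,
\qquad
\delta_i\ge\delta_m\ge\frac{\operatorname{tr}S_m}{N}\ge s .
$$

Now let $0\le k<n\le m+1$ and apply the product bound in (2) with $i=n-1$. Bound the first $k$ pivots below by $L_0,\dots,L_{k-1}$ and the other $n-1-k$ by $s$:

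$$
\lambda_1\cdots\lambda_n\ \ge\ \delta_0\cdots\delta_{n-2}\,\|S_{n-1}\|\ \ge\ N\,L_0\cdots L_{k-1}\,s^{\,n-k}.
$$

These tail averages are positive because $k\le m<r_\star$. Solving for $s$ and minimizing over $(n,k)$ gives $s\le\mathcal Q_m(K)$. Finally,

$$
\mathcal E_m=\frac{\|R_m\mathbf 1_N\|^2}{T^2}\le\frac{N\|S_m\|}{T^2}=\Big(\frac NT\Big)^2s\le\Big(\frac NT\Big)^2\mathcal Q_m(K),
$$

which is (1). □
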